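# Embedded $k$-Means Clustering in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Shen and Tsang [1] state that $O(k/\epsilon^2)$ features, computed in $O(nnz(X))$ time, preserve every $k$-means cost of $X\in\mathbb R^{n\times d}$ within $1\pm\epsilon$. Later work lowered the dimension to $O(\epsilon^{-2}\log(k/\epsilon))$. However, the known ways of reaching that dimension pay either a factor growing with $k$ on every non-zero, or a power of $k$ on every row. We remove both costs.

On the word RAM, for arbitrary word-sized entries, we compute an embedding of dimension $\tilde d=O(\epsilon^{-2}\log k)$ that preserves all $k$-means costs with relative error $\epsilon$. For fixed $\epsilon$ and every $k\le n$, the expected time is $O(nnz(X)+n\tilde d)$, which is linear in the size of the input plus the output. For arbitrary $\epsilon$, this bound holds with an absolute constant, up to an additive term independent of $n$ and $d$. The main tool is a linear-time rounding of the data that preserves all clustering costs and makes multiplication by a sign matrix cheap. We also show that the algorithm of [1] needs $\Omega(k^2)$ features, so its guarantee is false as stated.

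## 1 Introduction

The work done by a $k$-means algorithm grows with the number of features, so high-dimensional data are usually embedded into few dimensions before they are clustered. An embedding is judged by its dimension, its accuracy and the time needed to compute it.

The dimension is well understood. Boutsidis, Zouzias and Drineas [2] obtained accuracy $2+\epsilon$ from $O(k/\epsilon^2)$ random features, and Cohen et al. [3] improved the accuracy to $1+\epsilon$. Makarychev, Makarychev and Razenshteyn [4] reduced the dimension to $O(\epsilon^{-2}\log(k/\epsilon))$; see also [5]. By [6], $\Omega(\epsilon^{-2}\log k)$ dimensions are necessary when $\epsilon\ge k^{-0.49}$, even for non-linear embeddings.

The time is less well understood. Liu, Shen and Tsang [1] use CountSketch, which runs in $O(nnz(X))$ time but needs order $k^2$ dimensions (Section 4). Projecting its output again costs $\mathrm{poly}(k/\epsilon)$ per row. The sparse Johnson–Lindenstrauss (JL) transform [7] spends $\epsilon^{-1}\log k$ operations per non-zero, and its sparsity is nearly optimal [8].

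Even for fixed $\epsilon$, other techniques do not give linear time. Two-stage projections based on [9] take $O(nnz(X)/\gamma+nk^\gamma)$ time for constant $\gamma>0$. Fourier methods [10] do not exploit sparsity. The mailman algorithm [11] saves only the logarithm of the row length. On a word RAM with $w$-bit words, Alman and Yu [12] apply a $w\times w$ binary matrix to word-sized entries in $O(w^{0.582})$ time per entry.

**Table 1:** Embeddings for $k$-means with constant failure probability. Constant factors are omitted, and $L=nnz(X)+n\tilde d$ is the size of the input plus the output.

| Method | Dimensions $\tilde d$ | Time | Accuracy |
|---|---|---|---|
| Sign matrix [2] | $k/\epsilon^2$ | $nd\lceil \tilde d/\log d\rceil$ | $2+\epsilon$ |
| CountSketch [3] | $k^2/\epsilon^2$ | $nnz(X)$ | $1+\epsilon$ |
| CountSketch, as stated in [1] | $k/\epsilon^2$ | $nnz(X)$ | fails |
| Dense projection [4] | $\epsilon^{-2}\log(k/\epsilon)$ | $nnz(X)\,\tilde d$ | $1+\epsilon$ |
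| [3] followed by [4] | $\epsilon^{-2}\log(k/\epsilon)$ | $nnz(X)+n\,\mathrm{poly}(k/\epsilon)$ | $1+\epsilon$ |
| Sparse JL [7], via Lemma 7 | $\epsilon^{-2}\log k$ | $nnz(X)\,\epsilon^{-1}\log k+n\tilde d$ | $1+\epsilon$ |
| **This paper** | $\epsilon^{-2}\log k$ | $L\,\epsilon^{-1}\log^3(2/\epsilon)$ | $1+\epsilon$ |
| **This paper** | $\epsilon^{-2}\log k$ | $L+k^{O(1/\epsilon^2)}$ | $1+\epsilon$ |

This paper attains the optimal dimension and linear time together. Vectors with small integer entries can be multiplied by a sign matrix quickly, but we cannot simply round the rows of $X$. A clustering cost may be tiny compared with the norms of the rows, and then it depends on their lowest bits. We instead order the rows so that neighbours are close, and round the differences between neighbours. For rows with $t$ non-zeros, we show that an order of distortion $\mathrm{poly}(t)$ suffices and that a suitable order can be found in $O(t)$ time per row.

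Several ingredients come from earlier work. Rounding displacements between nearby points was used for metric compression by Indyk and Wagner [13]. Indyk, Razenshteyn and Wagner [14] used a shifted quadtree with points padded at all levels, built in time proportional to $nd$ times the number of levels. Quadtree orders are studied in [15], and our sorting recursion adapts that of Kirkpatrick and Reisch [16]. Bit-slicing is standard. Apart from a $\log(1/\epsilon)$ term, our dimension is that of [4]; the contribution is the running time.

Section 2 gives the definitions, the algorithm and the main theorem. Section 3 contains the proofs, Section 4 gives the counterexample, and Section 5 concludes.

## 2 Linear-Time Embedded $k$-Means Clustering

### 2.1 $\epsilon$-Approximation $k$-Means Clustering

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and logarithms are binary. Throughout, $2\le k\le n$ and $0<\epsilon,\delta<1/2$.

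A partition of the rows into $k$ clusters is encoded by $D\in\mathbb R^{n\times k}$. Here $D_{ij}=1/\sqrt{z_j}$ if row $i$ lies in cluster $j$, of size $z_j$, and $D_{ij}=0$ otherwise. Let $\mathcal D$ be the set of these matrices.

**Definition 1** ($k$-Means Cost). *For $Y$ with $n$ rows and $D\in\mathcal D$, let $\mathrm{cost}(Y,D)=\|Y-DD'Y\|_F^2$.*

The matrix $P=DD'$ is a doubly stochastic orthogonal projection with $\|P\|_F^2=k$. Hence $\sqrt{\mathrm{cost}(\cdot,D)}$ is a seminorm bounded by $\|\cdot\|_F$, and
$$\mathrm{cost}(Y,D)=\tfrac12\sum_{i,j}P_{ij}\|y_i-y_j\|^2.\tag{1}$$

**Definition 2** ($\epsilon$-Approximation Embedded Matrix [1]). *$\hat X$ is an $\epsilon$-approximation embedded matrix for $X$ if some $\tau\ge0$ satisfies*
$$(1-\epsilon)\,\mathrm{cost}(X,D)\le \mathrm{cost}(\hat X,D)+\tau\le(1+\epsilon)\,\mathrm{cost}(X,D)\quad\text{for all }D\in\mathcal D.$$

**Lemma 1** ([1, Lemma 1]). *For such an $\hat X$, every $\gamma$-approximate clustering of $\hat X$ is a $\gamma\frac{1+\epsilon}{1-\epsilon}$-approximate clustering of $X$.*

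### 2.2 Linear-Time Embedding

We use the word RAM with word length $w\ge\log(nd/(\epsilon\delta))$. Arithmetic, shifts and bitwise operations on $O(w)$-bit integers take constant time. So do drawing a random word and finding a leading bit [18].

The entries of $X$ are arbitrary $w$-bit integers, which covers fixed-point data. Each row is a list of its non-zeros in index order. There are no zero columns, so $d\le nnz(X)$. The output is an integer matrix with one common scale factor.

A *block sign matrix* $S\in\{0,\pm1\}^{\tilde d\times d}$ has $s$ blocks of $B$ rows, where $\tilde d=sB$ and $B\le s$ is a power of two. Every column has exactly one non-zero in each block. Its position and sign form one of $2B$ *symbols*. We store a column as $\log(2B)$ bit strings of length $s$, and put
$$\kappa=\lceil s/w\rceil\log^3(2B).$$
A *random* block sign matrix has independent uniform symbols.

---
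**Algorithm 1** Linear-Time Embedded $k$-Means Clustering

**Input:** $X$, $k$, $\epsilon$, $\delta$. **Output:** $\hat X$, to be passed to any $k$-means algorithm.

1. Draw a random block sign matrix $S$ with $\tilde d=\Theta(\epsilon^{-2}\log(k/\delta))$.
2. Write $X$ as a sum of layers of geometrically increasing row sparsity (Lemma 6).
3. Divide each layer into batches, and order each batch (Lemma 3).
4. Keep a few rows exact and round the differences between neighbours (Lemmas 4 and 5). This implicitly defines a matrix $\tilde X$.
5. Multiply the exact rows by $S$ directly, and the rounded differences by Lemma 2. Add the results to obtain $\hat X=\tilde XS'/\sqrt s$.
---

**Theorem 1.** *Algorithm 1 outputs $\hat X$ with $\tilde d=O(\epsilon^{-2}\log(k/\delta))$ columns. With probability at least $1-\delta$, it is an $\epsilon$-approximation embedded matrix for $X$ with $\tau=0$. Let $L=nnz(X)+n\tilde d$ and $\lambda=\log(k/\delta)/w\le1$. The expected running time is*
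$$O\Big(L\cdot\min\Big\{1+\frac{\lambda}{\epsilon^2},\ \Big(1+\frac\lambda\epsilon\Big)\log^3\frac2\epsilon\Big\}\Big).$$
*All implied constants are absolute.*

**Corollary 1.**

*(i) For fixed $\epsilon$, the expected time is $O(nnz(X)+n\log(k/\delta))$ for all $k$ and $\delta$.*

*(ii) For every $\epsilon$, the same dimension and accuracy can be obtained in expected time $O(L)+(k/\delta)^{O(1/\epsilon^2)}$, with absolute constants.*

*(iii) For fixed $\epsilon$, all pairwise distances can be preserved within relative error $\epsilon$ in $O(\log n)$ dimensions, with probability $1-1/n$, in expected time $O(nnz(X)+n\log n)$.*

## 3 Proofs

Most of the work goes into the following theorem, which uses no randomness of $S$.

**Theorem 2.** *Let $S$ be any block sign matrix with $\tilde d\ge\max(2,\log k)$ rows, and with $B=1$ if $w>\tilde d^2$. Steps 2–5 compute $\tilde XS'$ exactly in expected time $O(\kappa L)$. The matrix $\tilde X$ does not depend on the entries of $S$. With probability at least $1-\delta/2$,*
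$$\mathrm{cost}(\tilde X-X,D)\le(6/\tilde d)^2\,\mathrm{cost}(X,D)\quad\text{for all }D\in\mathcal D.$$

In Lemmas 2–5, $S$ is as in Theorem 2, and $t\ge\tilde d$ is a power of two with $\log t=O(w)$. All data vectors have $O(w)$-bit integer entries. Define
$$U=t\ \text{ if } w\le t^2\ \text{(short words)},\qquad U=2^t\ \text{ if }w>t^2\ \text{(long words)}.$$
Multiplying a vector with $t$ non-zeros by $S$ directly costs $O(t\tilde d)$. Small entries allow a faster method.

**Lemma 2** (Fast Products). *If $v\in\mathbb Z^d$ has at most $2t$ non-zeros and $\|v\|_\infty\le U^{O(1)}$, then $Sv$ can be computed in $O(\kappa t)$ time.*

*Proof.* By treating the positive and negative parts separately, assume $v\ge0$.

**Long words.** Here $B=1$, so it suffices to multiply by the $0/1$ matrix recording the signs. Choose $f=O(t)$ with $f>\tilde d$ and $2^f>\|v\|_1$. Multiply the $\tilde d$-bit string of a column by $\sum_{j<\tilde d}2^{j(f-1)}$, and keep only the bit positions $jf$. The shifted copies are disjoint, so this moves bit $j$ to position $jf$.

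The result has $\tilde df=O(t^2)=O(w)$ bits. Sum these numbers with weights $v_i$, and read the answer from the $f$-bit fields. The time is $O(t)$.

**Short words.** Let $Q\in[t^{1/4},2t^{1/4})$ be a power of two. The entries of $v$ have $O(1)$ digits in base $Q$, so we may assume $v_i<Q$. Form the sets $I_q=\{i:v_i=q\}$ for $1\le q<Q$.

Consider one block of $S$. It suffices to find, for each symbol, the sum of $v_i$ over the columns having that symbol. The following Boolean straight-line program does so.

1. Split each $I_q$ into groups of at most $2B$ columns. There are at most $t/B+Q$ groups.
2. Append to each group one tagged copy of every symbol. Sort the group with Batcher's network [19], placing each tagged copy after the untagged copies of its symbol.
3. Sweep through the group with a counter, recording and resetting it at each tagged copy. Sort again to bring the tagged copies to the front in symbol order. This gives the histogram of the group.
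4. For each $q$, add the histograms along a balanced binary tree. Multiply the result by $q$, and sum over $q$.

Steps 2 and 3 use $O(B\log^3(2B))$ gates per group. In step 4, numbers at height $h$ have $O(h+\log(2B))$ bits, so the trees use $O(B\log(2B))$ gates per group. The remaining arithmetic uses $O(QB\log^2t)$ gates. Since $B\le\sqrt t$, the program has length $O(t\log^3(2B))$.

The program is the same for all blocks. We run it on $w$ blocks at once using bitwise operations, in total time $O(\kappa t)$.

For each symbol and each set of $s_0\le w$ blocks, the answers now occupy $f=O(\log t)$ words, with word $j$ holding bit $j$ of every answer. For each residue modulo $f$, mask the blocks with that residue, shift word $j$ by $j$ places, and take the OR. This places their answers in disjoint $f$-bit fields. All $s_0$ answers are therefore read in $O(f^2+s_0)$ time. The total is $O(B\lceil s/w\rceil f^2+\tilde d)=O(\kappa t)$. $\square$

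**Lemma 3** (Ordering). *Suppose we are given $N\le n+1$ vectors with at most $t$ non-zeros each, and $\log N=O(t)$. In expected time $O(Nt)$ we can order them as $y_1,\dots,y_N$ and mark at most $N/t$ of them in expectation, so that the following holds with probability at least $1-2^{-2w}$. For a known integer $\alpha=U^{O(1)}$,*
$$\|y_l-y_{l+1}\|\le\alpha\|y_i-y_j\|\quad\text{whenever } i\le l<j\text{ and }y_i,y_j\text{ are not both marked}.\tag{2}$$

*Proof.* Random values attached to coordinates are drawn only for the coordinates that occur. They are kept in one reusable array of length $d$.

**Long words.** Mark nothing. Let $G\in[N^2,2N^2)$ be a power of two. Draw $g$ uniformly from $\{1,\dots,G\}^d$, and sort the vectors by $\langle g,y\rangle$. This takes $O(Nt+N\log N)=O(Nt)$ time.

For $v\ne0$, fix all coordinates of $g$ except one at which $|v_i|$ is largest. At most one value of that coordinate gives $|\langle g,v\rangle|<\|v\|_\infty/2$. So with probability at least $1/2$, every pairwise difference satisfies $|\langle g,v\rangle|\ge\|v\|_\infty/2$. Test this on consecutive differences, and repeat until the test passes. Then
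$$\|y_l-y_{l+1}\|\le2\sqrt{2t}\,|\langle g,y_l-y_{l+1}\rangle|\le2\sqrt{2t}\,|\langle g,y_i-y_j\rangle|\le4tG\|y_i-y_j\|.$$
We take $\alpha=4tG=2^{O(t)}$.

**Short words: defining the order.** Choose powers of two $W=O(w)$ and $b=O(\log t)$ such that all entries are smaller than $2^{W-2}$ in absolute value, $b\le W$, and $2^b\ge4t^2W$. This is possible because $w\le t^2$ and $\log t=O(w)$.

Draw one uniform $\sigma\in\{0,\dots,2^W-1\}$, and put $\bar y=(y+\sigma\mathbf 1)\bmod 2^W$. Mark $y$ if some coordinate of $\bar y$ has a base-$2^b$ digit equal to $0$ or $2^b-1$. The coordinates take at most $t+1$ values, each uniformly distributed. Hence $y$ is marked with probability at most $2(t+1)W/2^b\le1/t$.

Each value is tested in constant time. If $u$ has all digits equal to $1$, then $z$ has a zero digit exactly when $(z-u)\wedge\neg z\wedge 2^{b-1}u\ne0$. Apply this to $z$ and to $\neg z$.

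Call $\lfloor\bar y/2^p\rfloor$ the *level-$p$ cell* of $y$. We claim that (2) holds, with $\alpha=2t\,4^b$, for any order in which every cell is contiguous.

If $y_i=y_j$, all vectors between them are equal. Otherwise let $p\ge b$ be the least multiple of $b$ at which $y_i$ and $y_j$ share a cell. Then $y_l$ and $y_{l+1}$ lie in this cell too. Each coordinate of their difference is a residue of least absolute value modulo $2^W$, so $\|y_l-y_{l+1}\|_\infty<2^p$.

It remains to show $\|y_i-y_j\|_\infty\ge2^{p-2b}$, which is trivial for $p=b$. Suppose $p\ge2b$ and, by symmetry, that $y_i$ is unmarked. In every coordinate of $\bar y_i$, the digit of weight $2^{p-2b}$ lies in $[1,2^b-2]$. A change of at most $2^{p-2b}$ per coordinate therefore cannot alter the level-$(p-b)$ cell. Since $y_j$ lies in a different such cell, the claim follows.

**Short words: computing the order.** Replace $\bar y$ by its coordinatewise XOR with $\sigma$. This preserves which vectors share a cell, and the result has the same support as $y$.

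List its non-zero coordinates by decreasing position of the leading bit, breaking ties by index. Pad the list with zeros to length $t$. Since $W=O(t^2)$, a stable radix sort does this in $O(t)$ time. Define the *letter* at bit position $p$ to consist of

- the set of indices whose leading bit is at position $p$, and
- the $t$ bits at position $p$ of the listed values.

Two vectors share a level-$p$ cell exactly when their letters agree at all positions $\ge p$. We must thus order $N$ strings of $W$ letters so that strings with a common prefix are contiguous.

A recursive call receives a set $I$ of strings and a dyadic interval $J$ of positions. If $|I|=1$, it returns. If $|J|=1$, it groups equal letters. Otherwise it proceeds as follows:

1. Group the strings by their letters in the upper half of $J$.
2. Recursively order one representative of each group, using the upper half.
3. Recursively order each group, using the lower half.
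4. Concatenate the groups in the order of their representatives.

By induction, strings that agree on any prefix of $J$ become contiguous. The quantities $|I|-1$ of the subcalls add up to that of the parent. So at each depth, the calls with $|I|\ge2$ contain at most $2N$ strings in total.

At depth $h$, we represent a string on $J$ by a key with two parts.

- The first part packs the bits in $J$ of the $t$ listed values into $\lceil t/2^h\rceil$ words of $W$ bits, in a layout depending only on $h$. To pass to either half of $J$, mask that half of every field and merge the words in pairs by shifts and an OR.
- The second part is $\sum\pi_i(p_i+1)$, summed over the indices $i$ whose leading position $p_i$ lies in $J$. The $\pi_i$ are independent uniform $Cw$-bit integers, shared by all strings. Prefix sums and binary search give this number in $O(\log t)$ time.

Different sequences of index sets have the same second part with probability at most $2^{-Cw}$. There are at most $2WN^2$ choices of two strings and an interval. For a large constant $C$, equal keys therefore mean equal substrings throughout, except with probability $2^{-2w}$.

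Universal hashing groups equal keys in expected time linear in their total length. The expected total time is
$$\sum_{h\le\log W}O\big(N(t/2^h+\log t)\big)=O(Nt).\qquad\square$$

**Lemma 4** (Rounding). *In the setting of Lemma 3, suppose one of the vectors is $0$. In expected time $O(\kappa Nt)$ we can compute the products $S(y_i+e_i)$ and the squares of numbers $r_i\ge\|e_i\|$. Here $e_i$ and $r_i$ do not depend on the entries of $S$, and the zero vector has error $0$. If (2) holds, then:*

*(i) $\|e_i-e_j\|\le\|y_i-y_j\|/t$ for all $i,j$;*

*(ii) for each $i$, $r_i\le\|y_i-y_j\|/(2t)$ for all but at most $2t-1$ indices $j$.*

*Proof.* Order the vectors by Lemma 3. Call a vector an *anchor* if it is marked, or if its position is congruent modulo $t$ to that of the zero vector. In expectation there are at most $2N/t$ non-zero anchors. Multiplying them directly costs $O(N\tilde d)=O(Nt)$, and they have error $0$.

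Call the difference between two neighbours a *gap*. Between every two consecutive anchors, cut one longest gap. This divides the order into *runs*. Each run contains one anchor and at most $t-1$ vectors on either side of it.

For an uncut gap $v$, oriented away from its anchor, put
$$\Delta=\max\{1,\lfloor\|v\|_\infty/(4\alpha t^3)\rfloor\}.$$
Let $\bar v$ be $v/\Delta$ rounded towards zero. Then
$$\|\bar v\|_\infty\le8\alpha t^3=U^{O(1)},\qquad \|v-\Delta\bar v\|\le\frac{\|v\|}{2\alpha t^2},\tag{3}$$
where we used that there is no error if $\Delta=1$.

Define $y_i+e_i$ as the anchor of its run plus the sum of the vectors $\Delta\bar v$ on the path to $i$. Lemma 2 and prefix sums give all products in $O(\kappa Nt)$ time. Let $g_i$ be the length of the longest gap on this path, with $g_i=0$ for anchors. By (3), $r_i=g_i/(2\alpha t)$ satisfies $r_i\ge\|e_i\|$.

Suppose $i$ and $j$ lie in different runs. We claim $g_i\le\alpha\|y_i-y_j\|$. We may assume that $i$ is not an anchor, so it is unmarked, and by symmetry that $i<j$.

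- If the anchor of $i$ lies to its right, the whole path lies between $i$ and $j$, and (2) applies.
- If the anchor lies to its left, consider the first cut gap to the right of $i$. It lies between $i$ and $j$, so (2) bounds it. By its choice, it is at least as long as every gap on the path.

Thus $r_i\le\|y_i-y_j\|/(2t)$, and likewise for $r_j$. This proves (ii), and also (i) for different runs.

If $i\ne j$ lie in one run, they are not both marked. Then $e_i-e_j$ is a signed sum of fewer than $2t$ rounding errors of gaps between $i$ and $j$. Now (2) and (3) give (i). $\square$

**Lemma 5** (One Layer). *Let $Y$ have $n$ rows, of which $n_Y$ are non-zero, each with at most $t$ non-zeros. In expected time $O(\kappa n_Yt)$ we can compute the corresponding rows of $(Y+E)S'$. The matrix $E$ vanishes on the other rows and does not depend on the entries of $S$. If (2) holds in each of the at most $n_Y$ calls to Lemma 3, then*
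$$\mathrm{cost}(E,D)\le t^{-2}\,\mathrm{cost}(Y,D)\quad\text{for all }D\in\mathcal D.$$

*Proof.* Assume $n_Y\ge1$, and let $N_0=2kt^2$. Note that $\log N_0=O(t)$. If $n_Y<N_0$, apply Lemma 4 to the non-zero rows together with $0$. Part (i) and identity (1) give the claim.

Otherwise divide the non-zero rows into batches of size in $[N_0,2N_0)$. Apply Lemma 4 to each batch together with $0$. Then, in each batch, take the $2kt$ rows with the largest $r_i$ and overwrite their products by the exact ones, so that their errors become zero. This costs $O(kt\cdot t\tilde d)=O(N_0t)$ per batch.

Fix any $D$, and let $\rho_i$ be the distance from $y_i$ to its centroid. In each batch and each cluster, call the $2t$ rows with the smallest $\rho_i$ *central*, or all of them if there are fewer. A batch has at most $2kt$ central rows.

If $i$ is not central, part (ii) supplies a central row $j$ in the same batch and cluster with
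$$r_i\le\frac{\|y_i-y_j\|}{2t}\le\frac{\rho_i+\rho_j}{2t}\le\frac{\rho_i}{t}.$$
We removed the $2kt$ largest values $r_i$ from each batch. Therefore
$$\mathrm{cost}(E,D)\le\|E\|_F^2\le\sum_{i\text{ not central}}r_i^2\le t^{-2}\,\mathrm{cost}(Y,D).\qquad\square$$

The rows of $X$ may have very different numbers of non-zeros. The next lemma reduces this case to the previous one.

**Lemma 6** (Layers). *For an integer $u\ge1$, let $\theta_u(x)$ be the mean of the entries of ranks $u+1,\dots,2u$ in the decreasing rearrangement of $|x|$, padded with zeros. Put*
$$T_u(x)_i=\mathrm{sign}(x_i)\max\{|x_i|-\theta_u(x),0\}.$$
*Then $T_u(x)$ has fewer than $2u$ non-zeros, $T_u(x)=x$ if $nnz(x)\le u$, and $T_u$ is $3$-Lipschitz.*

*Proof.* The threshold is at least the entry of rank $2u$, and it vanishes if $nnz(x)\le u$. This gives the first two claims.

Rearrangement is $1$-Lipschitz, so $|\theta_u(x)-\theta_u(y)|\le\|x-y\|/\sqrt u$. The vector $T_u(x)-T_u(y)$ has fewer than $4u$ non-zeros. Its $i$-th entry is at most $|x_i-y_i|+\|x-y\|/\sqrt u$ in absolute value. Its norm is therefore at most $3\|x-y\|$. $\square$

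*Proof of Theorem 2.* Let $u_0$ be the least power of two with $u_0\ge\tilde d$. Put $u_j=2^ju_0$ and $t_j=2u_j$. Split each row as $x=\sum_jx^{(j)}$, where
$$x^{(0)}=T_{u_0}(x),\qquad x^{(j)}=T_{u_j}(x)-T_{u_{j-1}}(x)\quad(j\ge1).$$
Scaling $X$ beforehand by a power of two in $[d,2d)$ makes all these vectors integral. The scaling is undone in the common output factor.

The thresholds do not increase with $j$, so $x^{(j)}$ has at most $t_j$ non-zeros. For $j\ge1$, it vanishes unless $nnz(x)>u_{j-1}$. The numbers $t_j$ of the layers that can be non-zero thus sum to at most $t_0+8\,nnz(x)$. Repeated linear-time selection, starting from the largest $j$, computes all layers of $x$ in $O(\tilde d+nnz(x))$ time.

Apply Lemma 5 to each layer $X^{(j)}$ with $t=t_j$, and add the outputs. This computes $\tilde XS'$, where $\tilde X=X+\sum_jE^{(j)}$, in expected time $O(\kappa L)$.

There are at most $nd\le2^w$ calls to Lemma 3. All of them satisfy (2), except with probability $2^{-w}\le\delta/2$. The map $x\mapsto x^{(j)}$ is $6$-Lipschitz, so (1) gives $\mathrm{cost}(X^{(j)},D)\le36\,\mathrm{cost}(X,D)$. Hence
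$$\sqrt{\mathrm{cost}(\tilde X-X,D)}\le\sum_j\frac6{t_j}\sqrt{\mathrm{cost}(X,D)}\le\frac6{\tilde d}\sqrt{\mathrm{cost}(X,D)}.\qquad\square$$

It remains to show that a random $S$ preserves the costs of $\tilde X$. Write $R=S/\sqrt s$. We use the following published bound: for $0<\eta,\beta<1/2$ and every unit vector $v$,
$$\Pr\big[\,\big|\|Rv\|^2-1\big|>\eta\,\big]\le\beta\tag{4}$$
for either of these choices of parameters.

- **(a)** $B=1$ and $s=\Theta(\eta^{-2}\log(1/\beta))$, by [17].
- **(b)** $B=\Theta(1/\eta)$ and $s=\Theta(\eta^{-1}\log(1/\beta))$, by [7, Theorem 13]. The moment bound there decreases with $B$, so $B\le s$ may be taken to be a power of two.

The main theorem of [4] assumes sub-Gaussian tails. We give a direct argument that covers both choices, starting from the split into centroids and residuals used in [3].

**Lemma 7.** *Suppose $\tilde d\ge\eta^{-2}$ and (4) holds with $\beta=(\delta/(216k^2))^2$. For any fixed $Y$, with probability at least $1-\delta/2$,*
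$$|\mathrm{cost}(YR',D)-\mathrm{cost}(Y,D)|\le24\eta\,\mathrm{cost}(Y,D)\quad\text{for all }D\in\mathcal D.$$

*Proof.* Let $M=R'R-I$. For unit vectors $a,b$, put $\zeta(a,b)=\max\{|a'Mb|-\eta,0\}$. Extend $\zeta$ to other vectors by normalizing them, with value $0$ if either is zero. Polarization and (4) give $\Pr[\zeta>0]\le2\beta$.

For unit $a,b$, the variable $a'Mb$ is the mean of $s$ independent centred variables, one per block. Given the positions of the non-zeros, each is a quadratic polynomial in the signs with variance $V\le2$, and $\mathbb EV\le2/B$. Bonami's inequality [20] bounds its fourth moment by $81\,\mathbb EV^2\le324/B$. Since $B\le s$,
$$\mathbb E(a'Mb)^4\le\frac{324}{s^3B}+\frac{12}{s^2B^2}\le\frac{336}{\tilde d^2}.$$
By Cauchy–Schwarz, $\mathbb E\zeta^2\le27\sqrt\beta/\tilde d\le\eta^2\delta/(8k^2)$.

Write $Y=C+H$, where the row $c_i$ is the centroid of $y_i$ in an optimal clustering. Thus $\|H\|_F^2=\mathrm{OPT}$. Let $\zeta_i=\max_j\zeta(c_i-c_j,h_i)$, a maximum of at most $k$ variables. By Markov's inequality, each of the following four statements fails with probability at most $\delta/8$:
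$$\max_{i,j}\zeta(c_i-c_j,c_i-c_j)\le\eta,\qquad \sum_i\|h_i\|^2\zeta_i^2\le\eta^2\,\mathrm{OPT},$$
$$\sum_i\|h_i\|^2\zeta(h_i,h_i)^2\le\eta^2\,\mathrm{OPT},\qquad \sum_{i,j}\|h_i\|^2\|h_j\|^2\zeta(h_i,h_j)^2\le\frac{\eta^2\,\mathrm{OPT}^2}{k}.$$

Assume all four hold. Fix $D$, and let $P=DD'$, $Z=I-P$ and $\Phi=\mathrm{cost}(Y,D)\ge\mathrm{OPT}$. The triangle inequality gives $\|ZC\|_F^2\le4\Phi$. The difference of the two costs is $①+2\cdot②+③-④$, where
$$①=tr(ZCMC'),\quad ②=tr(ZCMH'),\quad ③=tr(HMH'),\quad ④=tr(PHMH').$$

**Bounding ①.** It equals $\frac12\sum_{i,j}P_{ij}(c_i-c_j)'M(c_i-c_j)$. Hence $|①|\le2\eta\|ZC\|_F^2\le8\eta\Phi$.

**Bounding ②.** It equals $\sum_{i,j}P_{ij}(c_i-c_j)'Mh_i$. By Cauchy–Schwarz,
$$|②|\le\Big(\sum_{i,j}P_{ij}\|c_i-c_j\|^2\Big)^{1/2}\Big(\sum_i\|h_i\|^2(\eta+\zeta_i)^2\Big)^{1/2}\le\sqrt{8\Phi}\cdot2\eta\sqrt\Phi\le6\eta\Phi.$$

**Bounding ③.** We have $|③|\le\sum_i\|h_i\|^2(\eta+\zeta(h_i,h_i))\le2\eta\Phi$.

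**Bounding ④.** We have $|④|\le\sum_{i,j}P_{ij}\|h_i\|\|h_j\|(\eta+\zeta(h_i,h_j))$. The terms with $\eta$ sum to at most $\eta\,\mathrm{OPT}$, because $\|P\|_2=1$. The others sum to at most $\|P\|_F\cdot\eta\,\mathrm{OPT}/\sqrt k$. So $|④|\le2\eta\Phi$.

The total is at most $24\eta\Phi$. $\square$

*Proof of Theorem 1.* Take $\eta=\epsilon/50$ and $\beta$ as in Lemma 7, with constants large enough that $\tilde d\ge\max(\eta^{-2},\log k)$. Choice (a) has $\kappa=O(1+\lambda/\epsilon^2)$, and choice (b) has $\kappa=O((1+\lambda/\epsilon)\log^3(2/\epsilon))$. Use the one with the smaller $\kappa$, except that if $w>\tilde d^2$ for choice (b), use (a), which then has $\kappa=O(1)$.

Drawing $S$ takes $O(\kappa d)$ time, so Theorem 2 gives the time bound. Since $\tilde X$ is independent of $S$, Lemma 7 applies to $Y=\tilde X$. Also $6/\tilde d\le\eta$. With probability at least $1-\delta$, for all $D$,
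$$(1-24\eta)(1-\eta)^2\,\mathrm{cost}(X,D)\le\mathrm{cost}(\hat X,D)\le(1+24\eta)(1+\eta)^2\,\mathrm{cost}(X,D).$$
Both factors lie in $[1-\epsilon,1+\epsilon]$. $\square$

*Proof of Corollary 1.* Part (i) follows from $\lambda\le1$. For (iii), take $k=n-1$ and $\delta=1/n$. The clustering that merges only rows $i$ and $j$ costs $\|x_i-x_j\|^2/2$.

For (ii), if $n\ge(k/\delta)^{1/\epsilon^2}$, then $\lambda\le\epsilon^2$ and the time is $O(L)$.

Otherwise first apply CountSketch, that is, a single random block with $B=\Theta(n^2/(\epsilon^2\delta))$ rows. The squared norm of the image of a unit vector has mean $1$ and variance at most $2/B$. By Chebyshev's inequality and (1), all costs are preserved within $1\pm\epsilon/3$ with probability at least $1-\delta/2$.

This takes $O(nnz(X)+nB)$ time and leaves a matrix with $nB=(k/\delta)^{O(1/\epsilon^2)}$ entries. Apply Theorem 1 to it with parameters $\epsilon/3$ and $\delta/2$, using $O(w)$-bit words. $\square$

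## 4 A Counterexample for CountSketch

The algorithm of [1] sends each feature, with a random sign, to one of $\tilde d$ uniformly random buckets. Theorem 1 of [1] asserts that, for fixed $\epsilon$ and $\delta$, it succeeds with probability $1-O(\delta)$ when $\tilde d=O(k)$.

Let $X$ have as its $k+1$ rows the $k$ standard basis vectors of $\mathbb R^k$, with the first one repeated. Merging the two equal rows costs $0$ both before and after the embedding. This forces $\tau=0$ in Definition 2.

Merging two different basis vectors costs $1$ in $X$. If their features share a bucket, it costs $0$ or $2$ in $\hat X$. So for any $\epsilon<1$, success requires all $k$ features to land in different buckets. This has probability at most
$$\exp\big(-k(k-1)/(2\tilde d)\big),$$
which is $e^{-\Omega(k)}$ for $\tilde d=O(k)$. Constant success probability requires $\tilde d=\Omega(k^2)$.

The step that fails in [1] is Theorem 2(i), which would make CountSketch a subspace embedding with $O(k/\epsilon^2)$ rows.

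## 5 Conclusion

At any fixed accuracy, all $k$-means costs can be preserved in the optimal $O(\log k)$ dimensions, in time linear in the input and output. The constant in the time bound is also independent of the accuracy once $n\ge(k/\delta)^{1/\epsilon^2}$.

The embedding depends on the data and uses word operations, so it does not conflict with the sparsity lower bound of [8]. We have not tested it experimentally. It remains open whether time $O(nnz(X))+n\,\mathrm{poly}(\epsilon^{-1}\log k)$ is achievable for all $\epsilon$, $k$ and $n$ at once.
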